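# A polyconvex integral functional with two local minimizers and no other critical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of integral functionals on atomless $L_1$-spaces are global, and this forces their Fréchet, limiting and Fenchel subdifferentials to coincide. We ask what remains of these facts for $F(u)=\int_\Omega f(x,\nabla u)\,dx$. For scalar $u$ they hold on $W^{1,1}_0$ for every nonnegative measurable $f$. For vector-valued $u$, even the substitute suggested by the mountain pass theorem is false. For maps from the unit ball of $\mathbb R^3$ to $\mathbb R^6$, we construct a smooth, uniformly polyconvex integrand with two-sided quadratic bounds whose Euler–Lagrange system has exactly two weak solutions for suitable linear boundary data. Both are smooth strict local minimizers with positive second variation. The integrand depends on $x$, and this dependence is not uniformly continuous relative to $1+|\xi|^2$. The case of integrands independent of $x$ is left open.

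*Keywords:* Integral functional; Local minimizer; Polyconvexity; Mountain pass theorem; Limiting subdifferential

## 1. Introduction

We study functionals
$$F(u)=\int_\Omega f\big(x,\nabla u(x)\big)\,dx,\qquad u:\Omega\to\mathbb R^M, \tag{1.1}$$
where $\Omega\subset\mathbb R^N$ is bounded and open and the boundary values of $u$ are prescribed.

When the integrand acts on $u$ itself and the measure is atomless, Giner [9] proved that local minimizers are global. Chieu [5] deduced that on $L_1$ the Fréchet, limiting and Fenchel subdifferentials coincide, without any convexity; see [10,12] for later developments. Such a functional therefore has no stationary points except its global minimizers. These formulae are meant for use in variational problems, so one wants to know how much carries over to (1.1).

For $M=1$ everything carries over, for any nonnegative measurable $f$ (Proposition 3.1). For $M>1$, polyconvex and quasiconvex problems may have several local minimizers [16,18,21]. Critical point theory then suggests a substitute for Giner's theorem: two local minimizers should be accompanied by a third critical point. This is true for coercive $C^1$ functions in finite dimensions, and in Banach spaces under the Palais–Smale condition [2,17].

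The question is whether the hypotheses that produce minimizers of (1.1) also produce saddle points. It is related to Ball's request [3, Problem 9] for general methods of finding equilibria other than global minimizers. The constructions of Müller and Šverák [14] and Székelyhidi [20] show that compactness can fail for quasiconvex and polyconvex integrands. Those examples have a great many solutions, however, and they do not show that a saddle point can be missing.

Our main result, Theorem 3.5, shows that it can. For $N=3$ and $M=6$ we give a $C^\infty$, uniformly polyconvex integrand $f(x,\xi)$ with $\mu|\xi|^2\le f\le C|\xi|^2$ and bounded $D^2_\xi f$. For suitable linear boundary data on the ball, $F$ has exactly two critical points in $W^{1,2}$, and both are nondegenerate local minimizers. Thus the mountain pass theorem, the three critical points theorem and the Morse relations all fail in this class. We know of no earlier example of this kind. The dependence on $x$ is essential to our construction, and Remark 3.6 states the restriction precisely.

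The proof has two parts. We first show that a large class of variational problems on a half-line can be realized, with exactly the same critical points, by uniformly polyconvex functionals on the ball. We then construct a problem on the half-line whose only critical points are two local minimizers.

Several ingredients have well-known precedents. Coefficients depending on $x/|x|$ go back to De Giorgi [7], and the loss of coercivity for strongly elliptic systems with discontinuous coefficients to Le Dret [11]. We use symmetric criticality [15], Bogomol'nyi's completion of the square [4], and a Pohozaev-type monotonicity argument in the spirit of [8]. Concentration is a classical obstacle when a lower-order term has critical growth [19]. Here there is no lower-order term, and $F$ is coercive and weakly lower semicontinuous.

Section 2 fixes the terminology and proves an inequality on the sphere. Section 3 contains the results and their proofs.

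## 2. Preliminaries

Let $\varphi$ be a function from a Banach space to $(-\infty,+\infty]$ that is finite at $u$, and let $\varepsilon\ge0$. As in [13], $\hat\partial_\varepsilon\varphi(u)$ is the set of all $u^*$ with
$$\liminf_{w\to0}\frac{\varphi(u+w)-\varphi(u)-\langle u^*,w\rangle}{\|w\|}\ge-\varepsilon .$$
The *Fréchet subdifferential* is $\hat\partial\varphi(u):=\hat\partial_0\varphi(u)$. The *limiting subdifferential* $\partial\varphi(u)$ consists of the weak\* limits of sequences $u_j^*\in\hat\partial_{\varepsilon_j}\varphi(u_j)$ with $\varepsilon_j\downarrow0$, $u_j\to u$ and $\varphi(u_j)\to\varphi(u)$. The *Fenchel subdifferential* $\partial^{Fen}\varphi(u)$ consists of those $u^*$ for which $u$ is a global minimizer of $\varphi-u^*$.

Let $M_k(\xi)$ denote the $2\times2$ minors of $\xi\in\mathbb R^{M\times N}$. They are null Lagrangians, so $\int_\Omega M_k(\nabla\phi)\,dx=0$ for $\phi\in W^{1,2}_0$; see [6]. We call $f$ *uniformly polyconvex* if there are $\mu>0$ and bounded measurable functions $a_k$ such that
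$$\xi\mapsto f(x,\xi)-\sum_k a_k(x)M_k(\xi)-\mu|\xi|^2\quad\text{is convex for every }x. \tag{2.1}$$
In that case $f(x,\cdot)-\mu|\cdot|^2$ is polyconvex, hence quasiconvex. We shall use the following case of the theorem of Acerbi and Fusco.

**Theorem 2.1.** *(See [1].) If $f$ is a Carathéodory function, quasiconvex in $\xi$, with $0\le f\le C(1+|\xi|^2)$, then $F$ is sequentially weakly lower semicontinuous on $W^{1,2}(\Omega,\mathbb R^M)$.*

If $f$ is $C^2$ in $\xi$, with $D^2_\xi f$ bounded and $f(x,0)=0$, $f_\xi(x,0)=0$, then $F$ has a Lipschitz derivative on $W^{1,2}$. Its critical points in a Dirichlet class are the weak solutions of $\operatorname{div}f_\xi(x,\nabla u)=0$.

Let $B$ be the unit ball of $\mathbb R^3$. For $x\in\bar B\setminus\{0\}$ write
$$r=|x|,\qquad t=-\log r,\qquad \omega=x/r,\qquad P=I-\omega\otimes\omega .$$

**Lemma 2.2.** *Let $\phi\in W^{1,2}(B,\mathbb R^3)$, and suppose that $\phi\cdot\omega$ has mean zero on almost every sphere centred at $0$. Then*
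$$\int_B(\nabla\phi:P)^2\,dx\le\int_B|\nabla\phi|^2\,dx .$$

**Proof.** It suffices to argue on each sphere. By scaling and approximation we may take $\phi$ smooth on $S^2$. Write $\phi=a\omega+v$ with $v$ tangential, and let $\nabla_S$ denote the covariant derivative. Then
$$\nabla\phi:P=\operatorname{div}_Sv+2a,\qquad |\nabla\phi\,P|^2=|\nabla_Sv+aP|^2+|\nabla_Sa-v|^2 .$$
Since $S^2$ has Ricci curvature $1$,
$$\int_{S^2}|\nabla_Sv|^2\ge\int_{S^2}\operatorname{tr}\big((\nabla_Sv)^2\big)=\int_{S^2}\big((\operatorname{div}_Sv)^2-|v|^2\big).$$
Expanding the squares and integrating $\nabla_Sa\cdot v$ by parts gives
$$\int_{S^2}|\nabla\phi\,P|^2\ge\int_{S^2}(\operatorname{div}_Sv+2a)^2+\int_{S^2}\big(|\nabla_Sa|^2-2a^2\big).$$
The last integral is nonnegative, because $a$ has mean zero and the first nonzero eigenvalue of the Laplacian on $S^2$ is $2$. □

## 3. Main results

We first settle the scalar case by slicing a variation along its level sets, a standard device in scalar problems. Nonzero boundary data can be absorbed into $f$.

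**Proposition 3.1.** *Let $M=1$, let $f:\Omega\times\mathbb R^N\to[0,+\infty]$ be Lebesgue–Borel measurable, and consider $F$ on $W_0^{1,1}(\Omega)$ with the norm $\|\nabla u\|_{L_1}$. If $F(u)<\infty$, then*
$$\partial F(u)=\hat\partial F(u)=\partial^{Fen}F(u).$$
*In particular, every local minimizer with finite energy is global.*

**Proof.** Let $u^*\in\hat\partial_\varepsilon F(u)$ and $\varepsilon'>\varepsilon$. There is $\delta>0$ such that
$$F(u+w)-F(u)-\langle u^*,w\rangle+\varepsilon'\|w\|\ge0 \tag{3.1}$$
whenever $\|w\|<\delta$.

Now take any $w$ with $F(u+w)<\infty$. Since $\nabla w=0$ a.e. on each level set of $w$, the finite measure $I\mapsto\int_{\{w\in I\}}|\nabla w|$ on $\mathbb R$ has no atoms. Partition $\mathbb R$ into finitely many intervals $I_i$ of measure less than $\delta$, and put $w_i(x)=\int_0^{w(x)}1_{I_i}(s)\,ds$. Then $w_i\in W_0^{1,1}$, $\sum_iw_i=w$ and $\nabla w_i=1_{\{w\in I_i\}}\nabla w$. The left side of (3.1) for $w$ is therefore the sum of the left sides for the $w_i$. Hence (3.1) holds for all $w$, and we may let $\varepsilon'\downarrow\varepsilon$.

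For $\varepsilon=0$ this gives $\hat\partial F(u)=\partial^{Fen}F(u)$. As in [5], applying the same inequality to $u_j^*\in\hat\partial_{\varepsilon_j}F(u_j)$ and passing to the limit gives $\partial F(u)\subset\partial^{Fen}F(u)$. The inclusion $\hat\partial F(u)\subset\partial F(u)$ always holds. □

From now on $\Omega=B$ and $M=6$. We write $u=(u^1,u^2)$ and $\xi=(\xi^1,\xi^2)$, with $u^i\in\mathbb R^3$ and $\xi^i\in\mathbb R^{3\times3}$.

For $x\ne0$, a matrix $A\in\mathbb R^{3\times3}$ has the orthogonal decomposition
$$A=YP+e\,\omega\otimes\omega+A',\qquad Y=\tfrac12A:P,\quad e=\omega\cdot A\omega .$$
Put $Z=-e-\frac12Y$, and let $\sigma(A)=\frac12\big((\operatorname{tr}A)^2-\operatorname{tr}A^2\big)$ be the sum of the principal $2\times2$ minors. Computing in an orthonormal basis containing $\omega$, we find
$$|A|^2+\tfrac12\sigma(A)=Z^2+\tfrac94Y^2+|A'|^2-\tfrac14\operatorname{tr}(A'^2), \tag{3.2}$$
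$$Z^2\le\tfrac98|A|^2,\qquad 4Y^2\le|A|^2+2\,\omega\cdot(\operatorname{cof}A)\omega . \tag{3.3}$$
Applying these definitions to $\xi^1$ and $\xi^2$ gives vectors $Y(\xi),Z(\xi)\in\mathbb R^2$, which are linear in $\xi$ and depend on $\omega$. Set $Q(\xi)=\sum_i\big(|\xi^i|^2+\frac12\sigma(\xi^i)\big)$.

Let $W(t,y,z)$ be a smooth function on $[0,\infty)\times\mathbb R^2\times\mathbb R^2$, and define
$$L(t,y,z)=|z|^2+\tfrac94|y|^2+W(t,y,z),\qquad J(\rho)=\int_0^\infty L(t,\rho,\dot\rho)\,dt,$$
$$f(x,\xi)=Q(\xi)+r^{-3}\,W\big(t,\;r^{3/2}Y(\xi),\;r^{3/2}Z(\xi)\big),\qquad f(0,\xi)=Q(\xi). \tag{3.4}$$
We assume that, for some constants $c_0,C>0$:

- **(W1)** $W=0$ whenever $|y|+|z|\le c_0$.
- **(W2)** The Hessian of $W$ in $(y,z)$, as a quadratic form in $(y',z')$, lies between $-6|y'|^2-\frac19|z'|^2$ and $C(|y'|^2+|z'|^2)$.
- **(W3)** $L\ge c_0(|y|^2+|z|^2)$.

For $\rho\in H^1((0,\infty),\mathbb R^2)$ define the *radial map* $u_\rho$ by $u_\rho^i=r^{-1/2}\rho_i(t)\,\omega$. Then
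$$\nabla u^i_\rho=r^{-3/2}\big(\rho_iP-(\dot\rho_i+\tfrac12\rho_i)\,\omega\otimes\omega\big). \tag{3.5}$$
Since $dx=r^3\,dt\,d\omega$, the norm $\|\nabla u_\rho\|_{L_2}$ is equivalent to $\|\rho\|_{H^1}$.

The group $SO(3)$ acts on maps by $u^i\mapsto R^Tu^i(R\,\cdot)$. Let $\Pi$ be the average over this action. It replaces $u^i$ by the spherical mean of $u^i\cdot\omega$, multiplied by $\omega$, and so it projects $W^{1,2}$ continuously onto the radial maps. For $\lambda\in\mathbb R$ put
$$\mathcal X_\lambda=(\lambda x,0)+W_0^{1,2}(B,\mathbb R^6),\qquad \mathcal R_\lambda=\{\rho\in H^1((0,\infty),\mathbb R^2)\mid\rho(0)=(\lambda,0)\}.$$

**Proposition 3.2.** *Assume (W1)–(W3). Then:*

*(a) The integrand (3.4) belongs to $C^\infty(\bar B\times\mathbb R^{6\times3})$ and is uniformly polyconvex. Moreover, $\mu|\xi|^2\le f\le C|\xi|^2$ and $|D_\xi^2f|\le C$ for some $\mu,C>0$.*

*(b) $F(u_\rho)=4\pi J(\rho)$, and for every $u\in\mathcal X_\lambda$,*
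$$F(u)\ge F(\Pi u)+\tfrac3{16}\|\nabla(u-\Pi u)\|_{L_2}^2 . \tag{3.6}$$

*(c) The critical points of $F$ on $\mathcal X_\lambda$ are exactly the maps $u_\rho$ for which $\rho$ is a critical point of $J$ on $\mathcal R_\lambda$.*

**Proof.** By (W1), $f=Q$ in a neighbourhood of $\{0\}\times\mathbb R^{6\times3}$, so $f$ is smooth. The powers of $r$ cancel in the Hessian with respect to $\xi$. Hence this Hessian is bounded, and
$$D^2_\xi f(x,\xi)[\eta,\eta]\ge2Q(\eta)-6|Y(\eta)|^2-\tfrac19|Z(\eta)|^2 . \tag{3.7}$$
The upper bound on $f$ follows because $f$ and $f_\xi$ vanish at $\xi=0$. The lower bound follows from (3.2) and (W3).

By (3.3) and (3.7), the function
$$\xi\mapsto f(x,\xi)-\tfrac12\sum_i\sigma(\xi^i)+\tfrac32\sum_i\omega\cdot(\operatorname{cof}\xi^i)\omega$$
has Hessian at least $(2-\frac32-\frac18)|\eta|^2=\frac38|\eta|^2$. This proves (2.1) for $x\neq0$, and the case $x=0$ is immediate. Thus (a) holds.

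By (3.5), along $u_\rho$ we have $r^{3/2}Y=\rho$, $r^{3/2}Z=\dot\rho$ and $A'=0$. So (3.2) gives $F(u_\rho)=4\pi J(\rho)$.

The functional $F$ is invariant under $SO(3)$. Hence
$$F'(\bar u)\phi=F'(\bar u)\Pi\phi\qquad\text{for radial }\bar u\text{ and all }\phi\in W_0^{1,2}. \tag{3.8}$$
In particular, $u_\rho$ is critical for $F$ if and only if $\rho$ is critical for $J$.

Let $u\in\mathcal X_\lambda$. Put $\phi=u-\Pi u\in W_0^{1,2}$ and $\theta(s)=F(\Pi u+s\phi)$. Since $\Pi\phi=0$, (3.8) gives $\theta'(0)=0$, and Lemma 2.2 gives $4\int|Y(\nabla\phi)|^2\le\int|\nabla\phi|^2$. Also $\int Q(\nabla\phi)=\int|\nabla\phi|^2$, because $\sigma$ is a null Lagrangian. Thus (3.3) and (3.7) yield
$$\theta''(s)\ge\tfrac38\|\nabla\phi\|_{L_2}^2\qquad\text{for all }s.$$
This proves (3.6). If $u$ is critical, then $\theta'(1)=0$, so $\phi=0$ and $u$ is radial. □

It remains to choose $W$. We use a potential with a valley along a closed curve through the origin. From a starting point on the curve, one can reach the origin by following the valley in either direction, and these two motions will be the local minimizers. A small time-dependent term will exclude all other solutions.

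Take a smooth simple closed plane curve that contains a straight segment, and dilate it sufficiently. We obtain an arclength parametrization $\gamma:\mathbb R/\ell\mathbb Z\to\mathbb R^2$, with unit normal $\nu$, such that:

- $\gamma(q)=(q,0)$ and $\nu(q)=(0,1)$ for $|q|\le1$;
- the curvature $\varkappa$ satisfies $|\varkappa|\le\frac14$;
- $(q,n)\mapsto\gamma(q)+n\nu(q)$ is a diffeomorphism from $(\mathbb R/\ell\mathbb Z)\times[-1,1]$ onto a closed strip.

In the coordinates $(q,n)$ the Euclidean metric is $h^2dq^2+dn^2$, where $h=1-\varkappa(q)n\in[\frac34,\frac54]$.

Choose a smooth even function $k$ with $k''\ge-\frac14$ that equals $\frac94s^2$ near $0$, is nondecreasing on $[0,\infty)$, and is constant on $[1,\infty)$. For $0<\delta<\frac12$ put $k_\delta(s)=\delta^2k(s/\delta)$. We evaluate $k_\delta(q)$ at the representative $q\in[-\ell/2,\ell/2]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Let $g\ge0$ be a smooth convex function on $\mathbb R^2$ with bounded Hessian that vanishes on the strip and satisfies $g(y)\ge|y|^2$ for large $|y|$. Define
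$$U=\chi(n)\,\frac{k_\delta(q)}{h^2}+k_\delta(n)+g,$$
where the first two terms are extended outside the strip by their constant values.

We have $k_\delta''\ge-\frac14$ and $|k_\delta|+|k_\delta'|=O(\delta)$, and $h=1$ wherever $k_\delta''(q)\ne0$. Hence $D^2U\ge-\big(\frac12+O(\delta)\big)I$. Fix $\delta$ so that $D^2U\ge-I$. The Hessian of $U$ is bounded, and $U>0$ away from $0$.

Choose $b\in(0,\delta)$ such that $k_\delta(s)=\frac94s^2$ for $|s|\le b$. Then
$$U(y)=\tfrac94|y|^2\quad\text{for }|y|\le b,\qquad U=\frac{m(q)^2}{h^2}+\tfrac94n^2\quad\text{on }\Sigma:=\{|n|\le b\}. \tag{3.9}$$
Here $m$ is the smooth square root of $k_\delta(q)$ on $[-b,\ell+b]$ that is positive on $(0,\ell)$. Thus $m(q)=\frac32q$ for $|q|\le b$, $m(q)=\frac32(\ell-q)$ for $|q-\ell|\le b$, and $m\ge\frac32b$ on $[b,\ell-b]$. Note also that $U\ge\alpha|y|^2$ for some $\alpha>0$.

**Lemma 3.3.** *Let $\rho$ be a curve in $\Sigma$ satisfying $2\ddot\rho=\nabla U(\rho)$ and $|\dot\rho|^2=U(\rho)$. Suppose that $\rho$ is defined on $\mathbb R$, or that it is defined on $[0,\infty)$ and $n(0)=0$. Then either $\rho\equiv0$, or $\rho=\gamma(q)$ with $0<q<\ell$ and $\dot q=\pm m(q)$ for one fixed sign.*

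**Proof.** On $\Sigma$ the Lagrangian $|\dot\rho|^2+U$ equals $h^2\dot q^2+\dot n^2+m^2/h^2+\frac94n^2$. The Euler equation for $n$, combined with $|\dot\rho|^2=U$, gives
$$\ddot n=\tfrac94n+\frac{h_n}{h}\Big(h^2\dot q^2-\frac{m^2}{h^2}\Big)=\tfrac94n+\frac{h_n}{h}\big(\tfrac94n^2-\dot n^2\big).$$
Put $\vartheta=nh_n/h=(h-1)/h$, so that $|\vartheta|\le\frac13$. Then
$$\frac{d^2}{dt^2}\,n^2=2(1-\vartheta)\dot n^2+\tfrac92(1+\vartheta)n^2\ge3n^2 .$$
So $n^2$ is bounded and convex, and in either case it must vanish identically. Therefore $\dot q^2=m(q)^2$. If $\rho$ vanishes at some time, then so does $\dot\rho$, and $\rho\equiv0$ by uniqueness. Otherwise we may take $0<q<\ell$, and $\dot q$ never vanishes. □

In the phase space $\mathbb R^4$, consider the compact set
$$\mathcal K=\big\{\big(\gamma(q),\,m(q)\gamma'(q)\big)\mid0\le q\le\ell\big\},$$
which describes forward motion around the loop and contains the origin. It lies in the open set
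$$\mathcal N=\big\{(y,z)\mid|y|<b\big\}\cup\big\{(y,z)\mid y\in\Sigma,\ |n(y)|<b/4,\ \nabla q(y)\cdot z>b\big\}.$$
Fix a smooth $\psi:\mathbb R^4\to[0,1]$ that vanishes on an open neighbourhood $\mathcal O$ of $\mathcal K$ and equals $1$ outside a compact subset of $\mathcal N$. For $\varepsilon>0$ set
$$L(t,y,z)=|z|^2+U(y)+\frac{\varepsilon}{1+t}\,\psi(y,z). \tag{3.10}$$
Since $D^2U\ge-I$, the function $W=L-|z|^2-\frac94|y|^2$ satisfies (W1)–(W3) for all small $\varepsilon$.

For $0<\lambda<b$, let $q^\pm$ solve $\dot q^\pm=\pm m(q^\pm)$ with $q^\pm(0)=\lambda$, and put $\rho^\pm=\gamma(q^\pm)$. Then
$$\rho^-(t)=(\lambda e^{-3t/2},0)\ \text{ for all }t\ge0,\qquad \rho^+(t)=(-\Lambda e^{-3t/2},0)\ \text{ for large }t, \tag{3.11}$$
with some $\Lambda>0$. In particular $\rho^\pm\in\mathcal R_\lambda$.

**Proposition 3.4.** *There are $\varepsilon,\lambda_0>0$ such that (W1)–(W3) hold and, for $0<\lambda\le\lambda_0$, the only critical points of $J$ on $\mathcal R_\lambda$ are $\rho^-$ and $\rho^+$. Moreover $J(\rho^-)<J(\rho^+)$, and there is $c>0$, depending on $\lambda$, such that*
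$$J(\rho)\ge J(\rho^\pm)+c\,\|\rho-\rho^\pm\|_{H^1}^2\qquad\text{for all }\rho\in\mathcal R_\lambda\text{ near }\rho^\pm. \tag{3.12}$$

**Proof.** *Step 1: $\rho^\pm$ are local minimizers.* For small $\lambda$, both curves $(\rho^\pm,\dot\rho^\pm)$ lie in $\mathcal O$, where $\psi=0$.

A curve $\rho\in\mathcal R_\lambda$ that is close to $\rho^\pm$ in $H^1$ stays in $\Sigma$. Its coordinate $q$ is uniformly close to $q^\pm$ and has the same limit at infinity. Put $D=h\dot q\mp m(q)/h$. By (3.9),
$$|\dot\rho|^2+U(\rho)=D^2+\dot n^2+\tfrac94n^2\pm2m(q)\dot q .$$
The integral of the last term depends only on the endpoints of $q$. Since $\psi\ge0$, we obtain
$$J(\rho^-)=2\int_0^\lambda m\,dq,\qquad J(\rho^+)=2\int_\lambda^\ell m\,dq,$$
$$J(\rho)-J(\rho^\pm)\ge\int_0^\infty\big(D^2+\dot n^2+\tfrac94n^2\big)\,dt . \tag{3.13}$$
Thus $J(\rho^-)<J(\rho^+)$ for small $\lambda$.

The difference $p=q-q^\pm$ satisfies $p(0)=0$ and
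$$\dot p=a(t)\,p+O(|D|+|n|).$$
Here $|a|\le\sup|m'|$, and $a(t)=-\frac32$ after a time that does not depend on $\rho$. Variation of constants gives $\|p\|_{H^1}\le C(\|D\|_{L_2}+\|n\|_{L_2})$. Since $\|\rho-\rho^\pm\|_{H^1}\le C(\|p\|_{H^1}+\|n\|_{H^1})$, (3.12) follows from (3.13). In particular, $\rho^\pm$ are critical points.

*Step 2: a monotone quantity.* Let $\rho\in\mathcal R_\lambda$ be any critical point, and put $X=(\rho,\dot\rho)$. The Euler equation shows that $L_z(t,X)\in H^1$. As $L$ is uniformly convex in $z$, the curve $\rho$ is smooth and $X(t)\to0$ as $t\to\infty$. On bounded subsets of $\mathbb R^4$ the equation has the form
$$2\ddot\rho=\nabla U(\rho)+O(\varepsilon), \tag{3.14}$$
uniformly in $t$. The function
$$H=\dot\rho\cdot L_z-L=|\dot\rho|^2-U(\rho)+\frac{\varepsilon}{1+t}\big(\dot\rho\cdot\psi_z-\psi\big)$$
satisfies
$$\dot H=-L_t=\frac{\varepsilon\,\psi(X)}{(1+t)^2}\ge0,\qquad H(\infty)=0. \tag{3.15}$$
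We have $|z\cdot\psi_z-\psi|\le C\min\{1,|y|^2+|z|^2\}$. So for small $\varepsilon$,
$$0\ge H(0)\ge\tfrac12|\dot\rho(0)|^2-3\lambda^2 .$$
Consequently
$$|X(0)|\le3\lambda,\qquad-3\lambda^2\le H\le0. \tag{3.16}$$
As long as $X\in\mathcal N$, the position $\rho$ lies in $\Sigma$. By (3.14) and (3.16) we then have $|X|+|\dot X|\le C_1$, with $C_1$ independent of $\varepsilon$, $\lambda$ and $\rho$.

*Step 3: staying in $\mathcal N$ forces a solution into $\mathcal O$.* We claim that there is $S>0$ such that, for all sufficiently small $\varepsilon$ and $\lambda$, every critical point and every $t\ge0$ satisfy
$$X\big([0,t+S)\big)\subset\mathcal N\quad\Longrightarrow\quad X(t)\in\mathcal O. \tag{3.17}$$

Suppose not. Then there are $\varepsilon_j,\lambda_j\to0$, $S_j\to\infty$, solutions $X_j$ and times $t_j$ with $X_j([0,t_j+S_j))\subset\mathcal N$ and $X_j(t_j)\notin\mathcal O$. By Step 2, a subsequence of the translates $X_j(t_j+\cdot)$ converges locally uniformly to a curve $X_\infty$ in $\overline{\mathcal N}$. This curve solves $2\ddot\rho=\nabla U(\rho)$ with $|\dot\rho|^2=U(\rho)$, and $X_\infty(0)\notin\mathcal O$.

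If $t_j$ has a finite limit, then $X_\infty$ starts at the origin by (3.16). So $X_\infty\equiv0\in\mathcal O$, a contradiction.

If $t_j\to\infty$, then $X_\infty$ is defined on $\mathbb R$ and Lemma 3.3 applies. The backward motion $\dot q=-m(q)$ is impossible, because it leaves $\overline{\mathcal N}$ when $q=\ell/2$. Hence $X_\infty(0)\in\mathcal K\subset\mathcal O$, again a contradiction.

This proves (3.17). We now fix $\varepsilon$.

*Step 4: for small $\lambda$, no solution leaves $\mathcal N$.* By (3.16) we may assume that $X(0)\in\mathcal O$. Suppose that $X$ leaves $\mathcal N$ for the first time at $T<\infty$.

The support of $1-\psi$ has positive distance from the complement of $\mathcal N$, and $|\dot X|\le C_1$ up to time $T$. So there is $\tau>0$, independent of $\lambda$ and $\rho$, such that $T>\tau$ and $\psi(X)=1$ on $[T-\tau,T]$. By (3.15) and (3.16),
$$3\lambda^2\ge-H(0)\ge\beta:=\frac{\varepsilon\tau}{(1+T)^2}. \tag{3.18}$$
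We shall show that
$$T\le C_2\big(1+\log(1/\beta)\big), \tag{3.19}$$
with $C_2$ independent of $\lambda$ and $\rho$. Since $\beta<1$, we may assume that $T>S$.

On $[0,T-S]$ we have $X\in\mathcal O$ by (3.17). So on this interval $2\ddot\rho=\nabla U(\rho)$, and $H=|\dot\rho|^2-U(\rho)$ is a constant not exceeding $-\beta$.

In the disc $|y|\le b$ the equation is $\ddot\rho=\kappa^2\rho$ with $\kappa=\frac32$. If $\rho$ stays in this disc for a time $\Delta>0$, moving from $y_1$ to $y_2$, then solving the equation gives
$$H=\frac{\kappa^2}{\sinh^2\kappa\Delta}\Big(|y_1|^2+|y_2|^2-2\,y_1\cdot y_2\cosh\kappa\Delta\Big).$$
Since $H\le-\beta$, it follows that
$$y_1\cdot y_2>0\qquad\text{and}\qquad\Delta\le C\big(1+\log(1/\beta)\big). \tag{3.20}$$

Consider a time in $[0,T-S]$ at which $|\rho|=b$. Near the origin we may write $\rho=(q,n)$. Because $X\in\mathcal N$, we have $|n|<b/4$ and $\dot q>b$, and hence $|q|>0.9\,b$. Because $H\le0$, we also have $|\dot n|\le\frac32b$. Therefore $\rho\cdot\dot\rho=q\dot q+n\dot n$ is nonzero and has the sign of $q$.

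Thus $\rho$ can enter the disc only where $q<-0.9\,b$, and can leave it only where $q>0.9\,b$. An entry point and an exit point have negative scalar product. By (3.20), an entry cannot be followed by an exit.

Since $\rho$ starts inside the disc, $[0,T-S]$ consists of at most three intervals, spent inside, outside and inside the disc. The lengths of the first and third are bounded by (3.20). On the second, $\dot q>b$ and $q\notin\ell\mathbb Z$, so its length is at most $\ell/b$. This proves (3.19).

By the definition of $\beta$, the right side of (3.19) grows only logarithmically in $T$. Hence $T\le T_0$ for some $T_0$ independent of $\lambda$ and $\rho$. This contradicts (3.18) once $3\lambda^2<\varepsilon\tau(1+T_0)^{-2}$.

*Step 5: conclusion.* For small $\lambda$, Step 4 and (3.17) show that $X(t)\in\mathcal O\subset\mathcal N$ for all $t\ge0$. So $\rho$ stays in $\Sigma$ and solves $2\ddot\rho=\nabla U(\rho)$, and $H\equiv0$ by (3.15). Since $\rho(0)=\gamma(\lambda)$, Lemma 3.3 gives $\rho=\rho^-$ or $\rho=\rho^+$. □

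The main theorem follows by combining the last two propositions.

**Theorem 3.5.** *There exist constants $\mu,C,\lambda_0>0$ and a uniformly polyconvex integrand $f\in C^\infty(\bar B\times\mathbb R^{6\times3})$ with*
$$\mu|\xi|^2\le f(x,\xi)\le C|\xi|^2,\qquad|D^2_\xi f(x,\xi)|\le C,$$
*such that for every $\lambda\in(0,\lambda_0]$ the problem*
$$\operatorname{div}f_\xi(x,\nabla u)=0\ \text{ in }B,\qquad u(x)=(\lambda x,0)\ \text{ on }\partial B$$
*has exactly two weak solutions $u^-,u^+$ in $W^{1,2}(B,\mathbb R^6)$. They have the following properties.*

*(i) Both belong to $C^\infty(\bar B,\mathbb R^6)$. The linear map $u^-(x)=(\lambda x,0)$ is the global minimizer of $F$ on $\mathcal X_\lambda$, and $F(u^+)>F(u^-)$.*

*(ii) There is $c>0$ such that*
$$F(u)\ge F(u^\pm)+c\,\|\nabla(u-u^\pm)\|^2_{L_2}$$
*for all $u\in\mathcal X_\lambda$ in a $W^{1,2}$-neighbourhood of $u^\pm$. In particular, the second variation is coercive at both solutions.*

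*(iii) Both are strict local minimizers of $F$ on $\mathcal X_\lambda$ for the $L_1$-topology.*

**Proof.** Take $\varepsilon$ and $\lambda_0$ from Proposition 3.4, and define $f$ by (3.4) and (3.10). Proposition 3.2(a) gives the stated properties of $f$. By Propositions 3.2(c) and 3.4, the weak solutions are exactly $u^\pm=u_{\rho^\pm}$.

By (3.11), $u^-(x)=(\lambda x,0)$, and $u^+(x)=(-\Lambda x,0)$ near the origin. So both solutions are smooth on $\bar B$. By Theorem 2.1 and coercivity, $F$ has a minimizer on $\mathcal X_\lambda$. This minimizer is a weak solution, and it must be $u^-$ because $J(\rho^-)<J(\rho^+)$. This proves (i).

Assertion (ii) follows from (3.6), (3.12) and the continuity of $\Pi$.

For (iii), we first show that for $u_j,u\in\mathcal X_\lambda$,
$$u_j\to u\text{ in }L_1\ \text{ and }\ \limsup_jF(u_j)\le F(u)\quad\Longrightarrow\quad u_j\to u\text{ in }W^{1,2}. \tag{3.21}$$
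By coercivity, $u_j\to u$ weakly in $W^{1,2}$. For small $\mu'>0$, Theorem 2.1 applies to $f-\mu'|\xi|^2$. This gives $\limsup_j\|\nabla u_j\|_{L_2}\le\|\nabla u\|_{L_2}$, and strong convergence follows.

If (iii) failed, there would be $u_j\ne u^\pm$ converging to $u^\pm$ in $L_1$ with $F(u_j)\le F(u^\pm)$. By (3.21), this contradicts (ii). □

**Remark 3.6.** (1) The coefficients $a_k$ obtained in Proposition 3.2 are polynomials in $x/|x|$. They are discontinuous at one point, although $f$ itself is smooth. This cannot be avoided.

Indeed, suppose that $f$ satisfies the bounds of Theorem 3.5 and that (2.1) holds with $a_k\in C(\bar B)$. A Palais–Smale sequence has a subsequence $u_j\rightharpoonup u$. For $w_j=u_j-u$ we get
$$o(1)=\big(F'(u_j)-F'(u)\big)w_j\ge2\mu\|\nabla w_j\|_{L_2}^2+2\sum_k\int_Ba_kM_k(\nabla w_j)\,dx .$$
The minors $M_k(\nabla w_j)$ tend weak\* to zero as measures on $\bar B$, so $w_j\to0$ strongly. The Palais–Smale condition therefore holds, and two local minimizers yield a third critical point by [17].

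(2) Our integrand satisfies $|f_x|\le C|\xi|^{8/3}$. It does not satisfy
$$|f(x,\xi)-f(x',\xi)|\le\varpi(|x-x'|)\,(1+|\xi|^2)$$
for any modulus of continuity $\varpi$. We do not know whether Theorem 3.5 holds under this additional condition, and in particular for $f$ independent of $x$. The theorem also does not treat the constraint $\det\nabla u>0$ of nonlinear elasticity.

(3) Adding components with the Dirichlet integrand gives the theorem for every $M\ge6$. Taking $j$ independent copies gives a functional with exactly $2^j$ critical points, all of them nondegenerate local minimizers.

**Corollary 3.7.** *Let $f$, $\lambda$ and $u^\pm$ be as in Theorem 3.5.*

*(a) The mountain pass value*
$$c_*=\inf\Big\{\max_{s\in[0,1]}F(\Gamma(s))\ \Big|\ \Gamma\in C([0,1],\mathcal X_\lambda),\ \Gamma(0)=u^-,\ \Gamma(1)=u^+\Big\}$$
*is finite and strictly larger than every critical value of $F$ on $\mathcal X_\lambda$. The sum of $(-1)^{\mathrm{index}}$ over all critical points is $2$, although $\mathcal X_\lambda$ is contractible.*

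*(b) Regard $F$ as a function on $u^-+W_0^{1,1}(B,\mathbb R^6)$ with values in $[0,+\infty]$. At points where $F$ is finite,*
$$0\in\partial F(u)\iff0\in\hat\partial F(u)\iff u\in\{u^-,u^+\},$$
*whereas $0\notin\partial^{Fen}F(u^+)$.*

**Proof.** The segment from $u^-$ to $u^+$ shows that $c_*<\infty$. Every admissible path meets each sufficiently small sphere around $u^+$. So Theorem 3.5 gives $c_*>F(u^+)>F(u^-)$. Both critical points have Morse index zero, and (a) follows.

By Theorem 3.5(iii), $0\in\hat\partial F(u^\pm)\subset\partial F(u^\pm)$. Conversely, let $0\in\partial F(u)$, with defining sequences $u_j$, $u_j^*$ and $\varepsilon_j$. Maps of finite energy belong to $\mathcal X_\lambda$, so (3.21) gives $u_j\to u$ in $W^{1,2}$. For $\phi\in C_c^\infty(B,\mathbb R^6)$, testing the definition of $\hat\partial_{\varepsilon_j}$ in the directions $\pm\phi$ yields
$$|F'(u_j)\phi-\langle u_j^*,\phi\rangle|\le\varepsilon_j\|\phi\|_{W_0^{1,1}}.$$
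In the limit $F'(u)\phi=0$. So $u$ is a weak solution, and it equals $u^-$ or $u^+$. Finally, $0\notin\partial^{Fen}F(u^+)$ because $u^+$ is not a global minimizer. □
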